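\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\uphi}{\underline{\phi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{proof}{{\it Proof.}~~}{\hfill$\square$\medskip}

\begin{document}

\title{Flocking under Communication Failure\\ with Non-Monotone Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ancona, Bentaibi and Rossi proved that a Cucker--Smale system with a decreasing, non-integrable kernel flocks under either Persistent Excitation (PE) or the Integral Scrambling Condition (ISC). We study how far this extends to positive bounded kernels with Lipschitz logarithm that need not be monotone. Under PE, non-integrability is necessary and sufficient for unconditional flocking. Under ISC it is not sufficient. Whenever the running minimum of the kernel has tail integral $O(1/\log r)$, we construct solutions with 18 or more agents that do not flock. For large populations, the links required by ISC never fail in these solutions. The order $1/\log r$ is optimal.
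\end{abstract}

A basic question on cooperative systems is whether their collective behaviour survives when links fail. For the Cucker--Smale model \cite{CS}, failures are described by the system
\begin{equation}\label{e-CS}
\dot x_i=v_i,\qquad \dot v_i=\frac{\lambda_i}{N}\sum_{j=1}^N M_{ij}(t)\,\phi_{ij}\,(v_j-v_i),
\end{equation}
where $x_i,v_i\in\R^d$ and $\phi_{ij}=\phi(|x_i-x_j|)$. The measurable weight $M_{ij}:[0,+\infty)\to[0,1]$ tells how well agent $i$ hears agent $j$. The scaling is either \emph{fixed}, $\lambda_i=1$, or \emph{normalized} as in \cite{MT}, $\lambda_i=N/\sum_{j=1}^N\phi_{ij}$. Our three theorems hold for both. We set
$$\D_X=\max_{i,j}|x_i-x_j|,\qquad \D_V=\max_{i,j}|v_i-v_j|.$$
A solution \emph{flocks} if $\D_X$ is bounded and $\D_V\to0$.

Ancona, Bentaibi and Rossi \cite{ABR} work with two levels of service.

\begin{definition}[PE and ISC]
Let $0<\mu\le T$. Call the link $(i,k)$ persistent if $\int_t^{t+T}M_{ik}\ge\mu$ for all $t\geq0$. The weights satisfy PE if all links are persistent. They satisfy ISC if for all $i,j$ there is an index $k$ such that $(i,k)$ and $(j,k)$ are persistent.

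We say that PE (or ISC) guarantees flocking for $\phi$ if every solution of \eqref{e-CS} flocks, for all $N,d,T,\mu$ and all weights satisfying that condition.
\end{definition}

Without failures, a decreasing non-integrable kernel gives flocking \cite{HL}. The main second-order result of \cite{ABR} is that, with fixed scaling, both PE and ISC guarantee flocking for such kernels. For decreasing kernels, then, the two conditions cannot be told apart.

Other flocking results on failing or directed networks also use a decreasing kernel \cite{ABR2,BF,Cotil}. Those that allow a non-monotone kernel work with a decreasing lower bound for it \cite{CCP1,CCP2}; see \cite{DS} for a similar hypothesis without failures. The largest such bound and its tail integral are
$$\uphi(r):=\min_{[0,r]}\phi,\qquad \Theta(r):=\int_r^{+\infty}\uphi .$$
The argument of \cite{ABR} shows that $\Theta\equiv+\infty$ is sufficient under ISC (Lemma \ref{l-cond} below). Passing from $\phi$ to $\uphi$ can discard almost all of the kernel. We ask whether this loss comes from the proof or from the dynamics.

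\begin{definition}[Regular kernel]
A kernel $\phi:[0,+\infty)\to(0,+\infty)$ is regular if it is bounded and, for some $L>0$, satisfies $\phi(r)\le e^{L|r-s|}\phi(s)$ for all $r,s\geq0$.
\end{definition}

The usual kernels $(1+r^2)^{-\beta}$, $\beta\geq 0$, are regular. Our first result shows that under PE the running minimum plays no role.

\begin{theorem}\label{t-PE}
Let $\phi$ be regular. Then PE guarantees flocking for $\phi$ if and only if $\int_0^{+\infty}\phi=+\infty$.
\end{theorem}

For regular kernels with normalized scaling, this also replaces the condition $\int_0^{+\infty} e^{-\phi(0)T/\phi}\phi^2=+\infty$ of \cite{ABR} by the optimal one.

The second result is the main one. Under ISC, a small running minimum is an obstruction by itself, whatever values the kernel takes between its minima.

\begin{theorem}\label{t-ISC}
Let $\phi$ be regular and satisfy
\begin{equation}\label{e-tail}
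\Theta(r)=O(1/\log r)\qquad\text{as }r\to+\infty.
\end{equation}
There is $c_\phi>0$ such that, for every $N\ge18$ and $d\ge1$, there exist weights and a solution of \eqref{e-CS} with the following properties:
\begin{itemize}
\item ISC holds for every $T>0$, with $\mu=\min\{1,c_\phi N\}\,T$;
\item $\D_X(t)\to+\infty$, and $\D_V(t)\log t$ stays between two positive constants for large $t$.
\end{itemize}
If $c_\phi N\ge3$, then moreover for all $i,j$ there is $k\notin\{i,j\}$ with $M_{ik}\equiv M_{jk}\equiv1$.
\end{theorem}

In these solutions the velocities align, but too slowly to hold the group together. As an example, let $R_n=2^{2^n}$ and
$$\phi(r)=\min\Big\{1,\ \inf_{n\ge2}R_n^{-3}e^{|r-R_n|}\Big\}.$$
This regular kernel equals $1$ on $[0,R]$ outside a set of measure $O(\log R)$, and $\uphi(r)\le r^{-3/2}$ for $r\geq16$. PE guarantees flocking for it, however small $\mu/T$ is. ISC does not, even with $\mu=T$.

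The third result shows that the order in \eqref{e-tail} is exact.

\begin{theorem}\label{t-sharp}
Let $\psi$ be a non-increasing regular kernel. There is a regular kernel $\phi$ with $\uphi\le\psi$ for which ISC guarantees flocking if and only if
\begin{equation}\label{e-limsup}
\limsup_{r\to+\infty}\ (\log r)\int_r^{+\infty}\psi=+\infty.
\end{equation}
\end{theorem}

Hence the known sufficient condition $\Theta\equiv+\infty$ is not necessary, but there is only one logarithm to be gained. Among regular kernels, the bound $\uphi(r)=O(1/(r\log^a r))$ rules out that condition for $a>1$. It rules out guaranteed flocking under ISC exactly for $a\ge2$.

Two earlier ideas enter the proofs. For Theorem \ref{t-PE} we use the sums of ordered states of Hendrickx and Tsitsiklis \cite{HT}, over time windows as in Martin and Hendrickx \cite{MH}. In Theorem \ref{t-ISC}, agents preserve extreme values by handing them to one another. This comes from Moreau's three-agent counterexample \cite{Moreau}; see also \cite{Lorenz} and \cite[Example 21]{BCGR} on communication intervals of logarithmic growth. Those examples are of first order and need unbounded intervals. Here $T$ and $\mu$ are fixed, and the agents must use their positions to escape the persistent links.

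Section \ref{s-general} collects basic estimates. Section \ref{s-line} contains three one-dimensional lemmas, one for each theorem. The theorems are proved in Section \ref{s-proofs}, and Section \ref{s-concl} lists the questions left open.

\section{General properties}\label{s-general}

From now on $\phi$ is regular. Given a solution, set $a_{ij}=\lambda_iM_{ij}\phi_{ij}/N$, also for $i=j$. For both scalings,
$$\lambda_-:=\min\Big\{1,\frac1{\sup\phi}\Big\}\le\lambda_i\le\lambda_+:=\max\Big\{1,\frac N{\phi(0)}\Big\}$$
and $\sum_ja_{ij}\le K:=\max\{1,\sup\phi\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\phi,N,T,\mu$ and $\D_V(0)$.

For a unit vector $e$, the projections $u_i=e\cdot v_i$ solve
\begin{equation}\label{e-lin}
\dot u_i=\sum_ja_{ij}(t)(u_j-u_i).
\end{equation}
The transition matrix $P(t,s)$ of \eqref{e-lin} is stochastic. Thus $u^+=\max_iu_i$ is non-increasing and $u^-=\min_iu_i$ is non-decreasing. It follows that $\Delta=u^+-u^-$ and $\D_V$ are non-increasing.

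The matrix $Z=e^{K(t-s)}P(t,s)$ solves a linear equation whose coefficient matrix is entrywise at least $(a_{ij})$. Hence $Z\ge\mathrm{Id}$ entrywise, and then $\dot Z_{ik}\ge a_{ik}$. This gives
\begin{equation}\label{e-P}
P_{ik}(t,s)\ge e^{-K(t-s)}\Big(\mathbf 1_{i=k}+\int_s^ta_{ik}\Big).
\end{equation}

Suppose that ISC holds. Let $i$ and $j$ attain $u^+$ and $u^-$ at time $t+T$, and let $k$ be given by ISC. Keeping only the contribution of $k$ in rows $i$ and $j$ of $P(t+T,t)$, we get
\begin{equation}\label{e-window}
\begin{split}
\Delta(t)-\Delta(t+T)\ge{}& c\,\big(u^+(t)-u_k(t)\big)\min_{[t,t+T]}\phi_{ik}\\
&+c\,\big(u_k(t)-u^-(t)\big)\min_{[t,t+T]}\phi_{jk}.
\end{split}
\end{equation}

The next lemma is the flocking criterion of \cite{ABR}, in a form valid for both scalings.

\begin{lemma}\label{l-cond}
Assume ISC. If a solution does not flock, then $\D_X$ is unbounded and
$$\D_V(t)\ge c\,\Theta\big(\D_X(t)+T\D_V(t)\big)\qquad\text{for all }t\ge0.$$
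In particular, ISC guarantees flocking if $\Theta\equiv+\infty$.
\end{lemma}
\begin{proof}
Let $V_n=\D_V(t+nT)$ and $r_n=\D_X(t)+T(V_0+\dots+V_n)$. Then $\D_X\le r_n$ on $[t+nT,t+(n+1)T]$. Apply \eqref{e-window} on this window, with $e$ chosen so that $\Delta=V_{n+1}$ at its end. We find
$$V_n-V_{n+1}\ge c\,\uphi(r_n)V_{n+1}\ge\frac cT\int_{r_n}^{r_{n+1}}\uphi .$$
If $\D_X$ were bounded, the first inequality would hold with $\sup\D_X$ in place of $r_n$, and the solution would flock. So $\D_X$ is unbounded and $r_n\to+\infty$. Summing over $n$ gives the estimate.
\end{proof}

\section{Dynamics on the real line}\label{s-line}

We begin with a dissipation estimate under PE. On one window, a regular kernel varies by a bounded factor along each link. PE then makes the two directions of the link comparable.

\begin{lemma}\label{l-diss}
Assume PE. Then $\int_0^{+\infty}\phi_{ij}|u_i-u_j|\,dt<+\infty$ for all $i,j$.
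\end{lemma}
\begin{proof}
Fix $t$ and label the agents so that $u_1(t)\le\dots\le u_N(t)$. For $1\le l<N$, set
$$\gamma_l=u_{l+1}(t)-u_l(t),\qquad \beta_l=\sum_{i\le l<j}\phi_{ij}(t),\qquad p_i^l=\sum_{j>l}P_{ij}(t+T,t).$$
On $[t,t+T]$, each $\phi_{ij}$ stays within a factor $e^{LT\D_V(0)}$ of $\phi_{ij}(t)$. We claim that
\begin{equation}\label{e-cut}
\sum_{i\le l}p_i^l\ge c\beta_l,\qquad p_i^l\ge\max\{c\beta_l,\,1-C\beta_l\}\quad\text{for }i>l.
\end{equation}
The first bound follows from \eqref{e-P} and PE. For $i>l$ we have $p_i^l\ge e^{-KT}\ge c\beta_l$, because $\phi$ is bounded. Finally, $p^l$ is the value at time $t+T$ of the solution of \eqref{e-lin} that starts from the indicator of $\{j>l\}$. This solution takes values in $[0,1]$. Its minimum over the indices $i>l$ therefore has derivative at least $-\sum_{j\le l<i}a_{ij}\ge-C\beta_l$. This proves \eqref{e-cut}.

For $1\le m<N$, let $\Sigma_m$ be the sum of the $m$ smallest values $u_i$. Let $\mathcal A$ be a set of $m$ indices realizing it at time $t+T$. Since $u_i(t+T)=u_1(t)+\sum_l\gamma_lp_i^l$, we have
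$$\Sigma_m(t+T)-\Sigma_m(t)=\sum_l\gamma_l\Big[\sum_{i\in\mathcal A}p_i^l-(m-l)_+\Big].$$
For $l>m$ the bracket is non-negative. For $l=m$ it is at least $c\beta_m$, because $\mathcal A$ either equals $\{1,\dots,m\}$ or contains an index larger than $m$. For $l<m$ it is at least $-C\beta_l$, because $\mathcal A$ contains at least $m-l$ indices larger than $l$. Thus
$$\Sigma_m(t+T)-\Sigma_m(t)\ge c\,\beta_m\gamma_m-C\sum_{l<m}\beta_l\gamma_l .$$
The integral of the left side over any interval $[0,t_1]$ is at most $NT\D_V(0)$. By induction on $m$, each $\beta_m\gamma_m$ is integrable in $t$. The sum of these functions is $\sum_{i<j}\phi_{ij}|u_i-u_j|$.
\end{proof}

We next describe the building block for Theorem \ref{t-ISC}. It is a \emph{triple} of curves that stay close to a slow target $h$. At all times, one curve moves almost at full speed to the right and another to the left. Let $\operatorname{sat}$ be the projection of $\R$ onto $[-\frac14,\frac14]$.

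\begin{lemma}\label{l-triple}
There is $\sigma_*\ge3$ such that the following holds for all $\sigma_0\ge\sigma_*$. On $[\sigma_0,+\infty)$, let $h$ be $\frac1{16}$-Lipschitz. Let $\alpha$ be continuous, with either $\alpha\equiv\frac12$ or $\frac{15}{16}\le\alpha\le1$. For $m=0,1,2$, define $y_m(\sigma)$ by $y_m(\sigma_0)=h(\sigma_0)$ and
$$y_m'=\alpha f_m,\qquad f_m=\tanh\Big(4(\log\sigma)\big[\cos(\sigma+\tfrac{2\pi m}3)+\operatorname{sat}(h-y_m)\big]\Big).$$
Then:
\begin{itemize}
\item[(i)] $|y_m-h|\le7$;
\item[(ii)] $\max_mf_m\ge1-2\sigma^{-2}$ and $\min_mf_m\le-1+2\sigma^{-2}$;
\item[(iii)] $|f_m'|\le20(1-|f_m|)\log\sigma$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $y_m-h\ge\frac14$ on an interval of length $2\pi$. The integral of $\operatorname{sign}(\cos\sigma-\frac14)$ over a period is $-4\arcsin\frac14<-1$. By dominated convergence, for a large absolute constant $\sigma_*$ we have $\int f_m\le-1$ on the interval. Hence $\int\alpha f_m\le-\frac12$, while $h$ varies by at most $\frac\pi8<\frac12$. So $y_m-h$ is smaller at the end of the interval than at its start.

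An excursion of $y_m-h$ above $\frac14$ therefore lasts less than $2\pi$. This gives $y_m-h\le\frac14+2\pi\cdot\frac{17}{16}<7$. The lower bound in (i) is symmetric.

One of the three cosines is at least $\frac12$, and one is at most $-\frac12$. Since $\tanh(\log\sigma)\ge1-2\sigma^{-2}$, we get (ii).

The derivative of the argument of $\tanh$ is bounded in absolute value by $\frac5\sigma+\frac{33}4\log\sigma\le10\log\sigma$. Since $1-f_m^2\le2(1-|f_m|)$, we get (iii).
\end{proof}

The last lemma limits how fast a nearly extreme velocity can be passed backwards through the group. Fix $s\ge0$ with $V:=\D_V(s)>0$. For $t\ge s$, define
\begin{equation}\label{e-frame}
\begin{gathered}
w_i(t)=u^+(s)-u_i(t),\qquad \xi_i(t)=u^+(s)(t-s)-e\cdot x_i(t),\\
g_i(t)=\min_j|\xi_i(t)-\xi_j(s)|.
\end{gathered}
\end{equation}
Then $w$ solves \eqref{e-lin} and $\dot\xi_i=w_i\in[0,V]$.

\begin{lemma}\label{l-transport}
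Assume $B:=\sup_r r\phi(r)<+\infty$ and let the weights be arbitrary. If $0<\delta<1$ and $w_i(t)\le\delta V$, then
$$g_i(t)\le\frac{(2V+N\lambda_+B)(t-s)}{\log(1/\delta)}.$$
\end{lemma}
\begin{proof}
Set $z_k=\log\frac{2V}{w_k+\delta V}\ge0$. Almost everywhere,
$$\dot z_k\le\sum_{j:\,z_j>z_k}a_{kj},\qquad|\dot g_k|\le2Ve^{-z_k},\qquad|g_k-g_j|\le|x_k-x_j|.$$
Let $Q$ be the area of the union of the rectangles $[0,g_k]\times[0,z_k]$. It is a locally Lipschitz function of time. Label the agents so that $z_1\ge\dots\ge z_N$, and put $z_{N+1}=G_0=0$ and $G_k=\max_{l\le k}g_l$. Then
$$Q=\sum_k z_k(G_k-G_{k-1}).$$
There are finitely many labellings, and two Lipschitz functions have the same derivative almost everywhere on the set where they agree. We may therefore differentiate with the labelling frozen:
$$\dot Q=\sum_k(z_k-z_{k+1})\dot G_k+\sum_k\dot z_k(G_k-G_{k-1}).$$
Since $\dot G_k\le2Ve^{-z_k}$, the first sum is at most $2V\int_0^{+\infty}e^{-z}dz=2V$. For every $j<k$ we have $0\le G_k-G_{k-1}\le|x_k-x_j|$. So the second sum is at most $\sum_{j<k}a_{kj}|x_k-x_j|\le N\lambda_+B$.

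We conclude from $Q(s)=0$ and $Q(t)\ge g_i(t)z_i(t)\ge g_i(t)\log(1/\delta)$.
\end{proof}

\section{Proofs of the main results}\label{s-proofs}

\subsection{Proof of Theorem \ref{t-PE}}

Let $\Phi(r)=\int_0^r\phi$. Almost everywhere,
$$\Big|\frac d{dt}\Phi(|x_i-x_j|)\Big|\le\phi_{ij}|v_i-v_j|.$$
The right side is integrable, by Lemma \ref{l-diss} applied to each coordinate. If $\Phi(+\infty)=+\infty$, it follows that $\D_X$ is bounded. Since PE implies ISC, Lemma \ref{l-cond} gives flocking.

If $\Phi(+\infty)<+\infty$, take two agents moving apart on a line, without failures. Their distance satisfies $\ddot r=-\lambda_1\phi(r)\dot r$. Thus $\dot r\ge\dot r(0)-\lambda_+\Phi(+\infty)$, and there is no flocking for large $\dot r(0)$.\hfill$\square$

\begin{remark}
Regularity cannot be weakened to boundedness and Lipschitz continuity. Let $\phi(r)=e^{-r}+\sum_{n\ge1}(1-|r-n^2|)_+$, with fixed scaling. Let two agents separate on a line with initial relative speed $W+1$, where $W>2/T$. Switch their links off exactly when $|r-n^2|<1$ for some $n\geq1$. Then $\dot r\ge W$ forever. If $r(0)$ is large, the outages are more than $T$ apart, so PE holds with $\mu=T-2/W$.
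\end{remark}

\subsection{Proof of Theorem \ref{t-ISC}}

It is enough to work with $d=1$. We use three \emph{inner} triples that stay near the origin and three \emph{outer} triples that move away. Each inner triple is forced to listen to two of the outer ones. The outer triples wait at minima of $\phi$ and advance one at a time. At every moment, one inner triple is therefore almost undisturbed, and it preserves the extreme velocities. We first prescribe the trajectories and then find weights that produce them.

\medskip\noindent{\bf Step 1: targets and speed.}
For $n\ge0$, choose $\rho_n\in[0,2^n]$ with $\phi(\rho_n)=\uphi(2^n)$. Since $\uphi$ tends to zero, $\rho_n\to+\infty$. Split $[96\cdot2^n,96\cdot2^{n+1}]$ into three equal parts. For $p=1,2,3$, let $h_p$ equal $\rho_n$ before the $p$-th part, equal $\rho_{n+1}$ after it, and be affine on it. This defines $\frac1{16}$-Lipschitz functions on $[96,+\infty)$ that tend to $+\infty$. Set
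$$E_p(\sigma)=\sum_{q\ne p}\phi(h_q(\sigma)),\quad \Gamma(\sigma)=\uphi\Big(\frac\sigma{192}\Big)+\frac1{\sigma\log^2\sigma},\quad V(\sigma)=\int_\sigma^{+\infty}\Gamma .$$
The kernel is regular and only one target moves at a time. Hence
\begin{equation}\label{e-E}
|E_p'|\le LE_p,\qquad\min_pE_p\le2\Gamma.
\end{equation}
We have $V=192\,\Theta(\sigma/192)+1/\log\sigma$. By \eqref{e-tail}, there is $A\ge1$ with
\begin{equation}\label{e-V}
1\le V(\sigma)\log\sigma\le A\qquad\text{for }\sigma\ge96.
\end{equation}
Put
$$\Lambda=(20+L)A+2,\qquad\varepsilon=\min\Big\{\frac1{32\sup\phi},\frac1{4\Lambda}\Big\}.$$
Since $\Gamma\to0$ and $\sigma^2\Gamma\to+\infty$, we can fix $\sigma_0\ge\max\{96,\sigma_*\}$ such that
\begin{equation}\label{e-sigma0}
\Gamma\le1,\qquad2\sigma^{-2}+2\varepsilon\Gamma\le\Gamma/\Lambda\qquad\text{for }\sigma\ge\sigma_0.
\end{equation}
Introduce time through $\dot\sigma=V(\sigma)$, $\sigma(0)=\sigma_0$. Then $\dot V=-\Gamma V$. By \eqref{e-V}, $\sigma(t)\to+\infty$ and $\log\sigma(t)/\log t\to1$.

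\medskip\noindent{\bf Step 2: eighteen trajectories.}
For $p=1,2,3$, we take two triples from Lemma \ref{l-triple}:
\begin{itemize}
\item the inner triple $I_p$, with $h=0$ and $\alpha=1-\varepsilon E_p$;
\item the outer triple $O_p$, with $h=h_p$ and $\alpha=\frac12$.
\end{itemize}
Let $x_i(t)=y_i(\sigma(t))$ be the resulting curves, so that $v_i=\dot x_i=V\alpha f_i$. We form four \emph{groups}: $I=I_1\cup I_2\cup I_3$, $O_1$, $O_2$ and $O_3$. Each group has diameter at most $14$.

Write $v_i=\kappa VF_i$, where $\kappa=1$ and $F_i=\alpha f_i$ in $I$, while $\kappa=\frac12$ and $F_i=f_i$ in the outer groups. For $i\in I_p$,
\begin{equation}\label{e-slack}
1-|F_i|\ge\max\{1-|f_i|,\ \varepsilon E_p\}.
\end{equation}
Lemma \ref{l-triple}(iii), together with \eqref{e-E}, \eqref{e-V} and \eqref{e-slack}, gives for every agent
\begin{equation}\label{e-Fdot}
|\dot F_i|\le(\Lambda-2)(1-|F_i|).
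\end{equation}
Lemma \ref{l-triple}(ii) and \eqref{e-sigma0} give for every group $G$
\begin{equation}\label{e-ext}
\max_{j\in G}F_j\ge1-\Gamma/\Lambda,\qquad\min_{j\in G}F_j\le-1+\Gamma/\Lambda.
\end{equation}
For $G=I$, this uses an inner triple with $E_p\le2\Gamma$.

Now let $i\in G$, and let $\zeta$ be any number with $|\zeta|\le\kappa V(1-|F_i|)$. By \eqref{e-Fdot}, \eqref{e-ext} and $\Gamma\le1$,
\begin{align*}
\frac{\dot v_i-\zeta}{\kappa V}&\le\dot F_i-\Gamma F_i+1-|F_i|\le(\Lambda-1)(1-F_i)+\Gamma(1-F_i)-\Gamma\\
&\le\Lambda\Big(1-\frac\Gamma\Lambda-F_i\Big)\le\Lambda\Big(\max_{j\in G}F_j-F_i\Big).
\end{align*}
By symmetry, the left side is also at least $\Lambda(\min_{j\in G}F_j-F_i)$. Hence
\begin{equation}\label{e-realize}
\dot v_i-\zeta=\nu\,\phi_{ij}(v_j-v_i),\qquad0\le\nu\le\Lambda/\uphi(14),
\end{equation}
where $j$ has the largest or the smallest velocity in $G$.

\medskip\noindent{\bf Step 3: interaction coefficients.}
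We prescribe the persistent links by
$$\mathcal N_i=\{i\}\cup\bigcup_{q\ne p}O_q\quad\text{for }i\in I_p,\qquad\mathcal N_i=I\quad\text{for }i\notin I.$$
Any two of these sets intersect. Let $\theta=\varepsilon e^{-14L}/6$. Give coefficient $\theta$ to each link $(i,j)$ with $j\in\mathcal N_i$. These links produce the acceleration
$$\zeta_i=\theta\sum_{j\in\mathcal N_i}\phi_{ij}(v_j-v_i).$$
We add further coefficients so that the total acceleration becomes $\dot v_i$.
\begin{itemize}
\item Let $i\in I_p$. For $j\in O_q$ we have $\phi_{ij}\le e^{14L}\phi(h_q)$ and $|v_j-v_i|\le2V$. So $|\zeta_i|\le\varepsilon E_pV\le V(1-|F_i|)$, by \eqref{e-slack}. We add the coefficient $\nu$ given by \eqref{e-realize} with $\zeta=\zeta_i$.
\item Let $i\notin I$. Since $|v_i|\le V/2$ and $\Gamma/\Lambda\le\frac14$, \eqref{e-ext} provides $j\in I$ with $|v_j-v_i|\ge V/4$ and $(v_j-v_i)\zeta_i\le0$. All inner agents lie within distance $14$ of $x_j$, so $|\zeta_i|\le3\varepsilon\phi_{ij}V$. Adding at most $12\varepsilon$ to the link $(i,j)$ thus cancels $\zeta_i$. We then add the coefficient given by \eqref{e-realize} with $\zeta=0$.
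\end{itemize}
Always choose the smallest admissible index, and a zero coefficient when no correction is needed. This gives measurable $b_{ij}(t)$ and a constant $U$, depending only on $\phi$, such that almost everywhere
\begin{equation}\label{e-b}
\dot v_i=\sum_{j=1}^{18}b_{ij}\phi_{ij}(v_j-v_i),\qquad0\le b_{ij}\le U,\qquad b_{ij}\ge\theta\ \text{ for }j\in\mathcal N_i.
\end{equation}

\medskip\noindent{\bf Step 4: admissible weights.}
Let $N\ge18$ and $\omega=\lambda_-/(36U)$. Replace agent $j$ by $n_j\ge N/36$ copies, with $\sum_jn_j=N$. Each copy has position $x_j(\omega t)$ and velocity $\omega v_j(\omega t)$. Along these trajectories, the copies of $i$ share a scaling factor $\lambda_i$. Since $n_i\ge N/36$, it satisfies
$$\lambda_-\le\lambda_i\le\lambda^*:=\max\{1,36/\phi(0)\}.$$
Put $m_{ij}(t)=N\omega\,b_{ij}(\omega t)/\lambda_i$, so that $m_{ij}\le N/36\le n_j$. Let every copy of $i$ give to the $l$-th copy of $j$ the weight
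$$\min\{1,(m_{ij}-l+1)_+\},\qquad l=1,\dots,n_j.$$
These weights lie in $[0,1]$ and add up to $m_{ij}$. By \eqref{e-b}, the $N$ trajectories solve \eqref{e-CS}.

Set $c_\phi=\omega\theta/\lambda^*$. Given copies of $i$ and $j$, choose $k\in\mathcal N_i\cap\mathcal N_j$. Then $m_{ik},m_{jk}\ge c_\phi N$ at all times. Both copies therefore give weight at least $\min\{1,c_\phi N\}$ to the first copy of $k$, which proves ISC. If $c_\phi N\ge3$, both give weight $1$ to the first three copies of $k$. One of these three is distinct from both.

Finally, $\D_X(t)\ge h_1(\sigma(\omega t))-14\to+\infty$. By \eqref{e-ext}, $\D_V(t)$ lies between $\omega V(\sigma(\omega t))$ and twice this value. By \eqref{e-V}, it has exact order $1/\log t$.\hfill$\square$

\begin{remark}
For $c_\phi N\ge3$, all weights can be taken in $\{0,1\}$. We use the relaxation theorem of \cite{ISW}. Consider a locally Lipschitz differential inclusion with compact values, a solution of its convexification on $[0,+\infty)$, and a continuous function $r(t)>0$. The theorem gives a solution of the original inclusion that stays within $r(t)$ of it for all $t$, possibly with a different initial datum. Freeze the weights that are identically $1$. Since \eqref{e-CS} is affine in the remaining weights, the theorem applies, and we take $r(t)=e^{-t}$.
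\end{remark}

\subsection{Proof of Theorem \ref{t-sharp}}

We first show that, for suitable kernels, a group can only spread out at a logarithmically small speed.

\begin{proposition}\label{p-speed}
Assume ISC and $\sup_r r\phi(r)<+\infty$. Consider a solution with $\D_X$ unbounded. For $R>\D_X(0)$, let $t_R$ be the first time at which $\D_X=R$. There is $C_*$ such that
$$\D_V(t_R)\le C_*/\log R$$
for every sufficiently large $R$ with $\phi(r)\ge1/r$ on $[\sqrt R,R]$.
\end{proposition}
\begin{proof}
Suppose that $\D_V(t_R)>C_*/\log R$, with $C_*$ to be chosen. The constants $c,C$ below depend on neither $R$ nor $C_*$. Set
$$\tau=T\lceil R^{2/3}\rceil,\quad\delta=\tau R^{-3/4},\quad V_n=\D_V(n\tau),\quad r_n=R^{3/4}+\tau\sum_{l=0}^nV_l .$$
For large $R$ we have $\delta\le R^{-1/13}\le\frac12$, and $\D_X\le r_n$ on $[0,(n+1)\tau]$. We claim that
\begin{equation}\label{e-block}
V_n-V_{n+1}\ge c\,\tau V_n/r_n\qquad\text{whenever }(n+1)\tau\le t_R.
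\end{equation}

Since $\tau/r_n\le\delta$, we may assume that $V_{n+1}\ge(1-\delta)V_n$. Put $s=n\tau$ and $V=V_n$. Choose $e$ with $\Delta(s+\tau)=V_{n+1}$, and use the notation \eqref{e-frame}. On $[s,s+\tau]$ we have $\Delta\ge V/2$, and each of $u^+,u^-$ varies by at most $\delta V$.

Split $[s,s+\tau]$ into $\tau/T$ windows $[t,t+T]$. In each window, take $i,j,k$ as in \eqref{e-window}. At least one of the numbers $u^+(t)-u_k(t)$ and $u_k(t)-u^-(t)$ is $V/4$ or more. We treat the windows where this holds for the first number. The others are treated by changing $e$ into $-e$. There are two cases.
\begin{itemize}
\item \emph{Good window:} $|x_i-x_k|\ge\sqrt R$ throughout. As $|x_i-x_k|\le\min\{R,r_n\}$, we have $\phi_{ik}\ge1/r_n$. By \eqref{e-window}, $\Delta$ decreases by at least $cV/r_n$.
\item \emph{Bad window:} $|x_i-x_k|<\sqrt R$ at some time. Since $w_i(t+T)\le\delta V$, Lemma \ref{l-transport} gives $g_i(t+T)\le C\tau/\log R$. On the whole window, therefore,
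$$g_k\le g_i(t+T)+\sqrt R+2TV\le\ell:=C\tau/\log R.$$
Moreover $w_k(t)\ge V/4$. Applying \eqref{e-P} to the non-negative solution $w$, we get $\dot\xi_k=w_k\ge e^{-KT}V/4$ on the window.
\end{itemize}
In a bad window, $\xi_k$ thus sweeps an interval of length at least $Te^{-KT}V/4$. This interval lies in the $\ell$-neighbourhood of $\{\xi_1(s),\dots,\xi_N(s)\}$, a set of measure at most $2N\ell$. Since $\xi_k$ is non-decreasing, bad windows with the same $k$ give non-overlapping intervals. Counting all $k$ and both signs of $e$, the number of bad windows is at most
$$\frac{16N^2e^{KT}\ell}{TV}\le\frac C{V\log R}\cdot\frac\tau T\le\frac C{C_*}\cdot\frac\tau T .$$
Choose $C_*$ so large that at least half of the windows are good. Since $V_n-V_{n+1}\ge\Delta(s)-\Delta(s+\tau)$, we obtain \eqref{e-block}.

Now $\tau V_n\ge r_{n+1}-r_n$, so \eqref{e-block} gives $V_n-V_{n+1}\ge c\log(r_{n+1}/r_n)$. Sum over $0\le n<m:=\lfloor t_R/\tau\rfloor$. We have $r_m\ge R$ and, for large $R$, $r_0\le2R^{3/4}$. Hence
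$$\D_V(0)\ge c\log(R^{1/4}/2),$$
which is false for large $R$.
\end{proof}

We now prove Theorem \ref{t-sharp}. Write $\Psi(r)=\int_r^{+\infty}\psi$. If \eqref{e-limsup} fails, every regular $\phi$ with $\uphi\le\psi$ satisfies \eqref{e-tail}, and Theorem \ref{t-ISC} applies. If $\Psi\equiv+\infty$, we take $\phi=\psi$ and use Lemma \ref{l-cond}. It remains to treat an integrable $\psi$ that satisfies \eqref{e-limsup}. In this case $r\psi(r)\to0$.

Choose $s_n\to+\infty$ with $\Psi(s_n)\log s_n\to+\infty$. For large $n$ we have $\Psi(s_n)>1/s_n$. So there is a first point $S_n\ge s_n$ with $\psi(S_n)\ge S_n^{-2}$, and $\Psi(S_n)\ge\Psi(s_n)-1/s_n$. Consequently,
\begin{equation}\label{e-Sn}
\Psi(S_n)\log S_n\to+\infty.
\end{equation}
Let $R_n=S_n/2$, $q_n=\sqrt{R_n}/4$ and $J_n=[q_n,S_n]$. Passing to a subsequence, we may assume that $q_1\ge1$, that $r\psi(r)\le1$ for $r\ge q_1$, and that
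$$S_n<q_{n+1},\qquad\Psi(q_{n+1})\le\Psi(S_n)/2.$$

Define a continuous function $\chi$ on $J_n$ by
$$\chi(q_n)=\psi(q_n),\qquad\chi(2q_n)=\chi(S_n)=\psi(S_n),\qquad\chi(r)=1/r\ \text{ on }[4q_n,R_n],$$
with $\log\chi$ affine on $[q_n,2q_n]$, $[2q_n,4q_n]$ and $[R_n,S_n]$. Set $\phi=\min\{\psi,\chi\}$ on $[q_n,2q_n]$ and $\phi=\chi$ on $[2q_n,S_n]$. Outside the intervals $J_n$, set $\phi=\psi$. This continuous kernel has the following properties.
\begin{itemize}
\item It is regular. The values of $\chi$ lie in $[\psi(S_n),1]\subset[S_n^{-2},1]$. So the affine pieces of $\log\chi$ have slopes at most $2(\log S_n)/q_n$ in absolute value, which is bounded in $n$.
\item The function $r\phi(r)$ is bounded. Each interpolation interval has the form $[a,2a]$, with $\chi\le1/a$ at both ends.
\item It satisfies $\uphi\le\psi$. For $r\in[2q_n,S_n]$ we have $\uphi(r)\le\phi(2q_n)=\psi(S_n)\le\psi(r)$. Elsewhere $\phi\le\psi$.
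\item It satisfies $\Theta(S_n)\ge\Psi(S_n)/2$. Indeed $\phi\ge\psi(S_m)$ on each $J_m$, so $\uphi=\psi$ on $[S_n,q_{n+1}]$.
\end{itemize}

Suppose that some solution with this kernel satisfies ISC and does not flock. We have $\phi(r)=1/r$ on $[\sqrt{R_n},R_n]$. For large $n$, Proposition \ref{p-speed} and Lemma \ref{l-cond} give
$$\frac{C_*}{\log R_n}\ge\D_V(t_{R_n})\ge c\,\Theta\big(R_n+T\D_V(0)\big)\ge c\,\Theta(S_n)\ge\frac c2\,\Psi(S_n).$$
This contradicts \eqref{e-Sn}. Hence ISC guarantees flocking for $\phi$.\hfill$\square$

\section{Conclusions and future directions}\label{s-concl}

For regular kernels, the monotonicity assumption of \cite{ABR} can be removed under PE but not under ISC. Under ISC, the running minimum gives a positive answer when it is non-integrable and a negative one when its tail integral is $O(1/\log r)$. The latter order cannot be improved.

We have not characterized the regular kernels between these two regimes for which ISC guarantees flocking. We also do not claim that $18$ is the least number of agents in Theorem \ref{t-ISC}. Finally, our construction lets the common neighbour $k$ depend on the pair $i,j$. It remains to find the threshold when all agents must listen to a single one.

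\end{document}
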